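# The price of adaptation in circular deconvolution with dependent signal and errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on the circle is to be estimated from $Z_t=X_t+\varepsilon_t$, $t=1,\dots,n$. The known error density is positive and has regular Fourier coefficients of order $|j|^{-\gamma}e^{-B|j|^\delta}$, $0<\delta<1$. Let the signal and the errors be two independent stationary sequences, $\beta$-mixing at rate $k^{-a}$ with $1/2<a<1$. On the super smooth classes of order $\delta$ whose rate exponent lies in $(1-a,a)$, the minimax $L^2$ rate is that of i.i.d. data, but the price of adaptation depends on $a$. Adaptation is free if and only if $\delta\le(2a-1)/(3a-1)$, and we find the exact power of $\ln n$ lost beyond this threshold. For $a=2/3$ the threshold is $1/3$ and the loss is exactly the one in the upper bound of Comte and Taupin. For $a>1$ we find the order of the smallest penalty in an oracle inequality. The threshold is then $1/2$ if the two sequences are independent, and $(a-1)/(2a-1)$ if $X_t$ and $\varepsilon_t$ are only assumed independent for each $t$.

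## 1. Introduction

We observe $Z_1,\dots,Z_n$ in the model
$$Z_t=X_t+\varepsilon_t \pmod{2\pi},\tag{1}$$
where the $X_t$'s have an unknown density $g$ and the $\varepsilon_t$'s have a known density $f$. The Fourier coefficients of $f$ are of order $|j|^{-\gamma}e^{-B|j|^\delta}$. Both sequences may be serially dependent. We ask what it costs, in integrated quadratic risk, not to know the smoothness of $g$.

We first recall what is known for independent data. Minimax results on the circle are due to Efromovich (1997) and Johannes and Schwarz (2013). Butucea and Tsybakov (2004) treat super smooth densities on the line. Comte and Taupin (2003) select a frequency cut-off $m$ in model (1) by penalization. Their penalty has the order of the variance when $\delta\le1/3$, and exceeds it by the factor
$$m^{(3\delta-1)/2}\tag{2}$$
when $1/3<\delta\le1$. They ask whether the resulting logarithmic loss can be avoided. The same factor appears on the line in Comte, Rozenholc and Taupin (2006). In Gaussian sequence models, the loss is known to be necessary for $\delta=1$ (Tsybakov (2000), Cavalier et al. (2004)), and Golubev (2010) gives penalties for arbitrary ill-posedness.

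We now turn to dependent data. Comte and Taupin (2003) keep the factor (2) when both sequences are $\beta$-mixing at rate $k^{-a}$, $a>4$. Comte, Dedecker and Taupin (2008) keep it for summable coefficients and i.i.d. errors. These results, like those of Viennet (1997), Lerasle (2009) and Asin and Johannes (2016) for direct observations, give conditions under which the bounds of the independent case survive. We know of no earlier lower bound in which the logarithmic price of adaptation in deconvolution depends on the mixing rate.

In the present work we compute this price for $0<\delta<1$, under the assumptions on $f$ given in Section 2.2. The right factor in place of (2) is $m^\lambda$, where
$$\lambda=\big(\delta-(1-\kappa)(1-\delta)\big)_+\tag{3}$$
and $\kappa$ is given in Table 1.

| Case | Independence assumed | Mixing exponent | $\kappa$ | $\lambda=0$ if and only if |
|---|---|---|---|---|
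| 1 | of the two sequences | $1/2<a<1$ | $1/a-1$ | $\delta\le\frac{2a-1}{3a-1}$ |
| 2 | of the two sequences | $a>1$ | $0$ | $\delta\le\frac12$ |
| 3 | of $X_t$ and $\varepsilon_t$, for each $t$ | $a>1$ | $1/a$ | $\delta\le\frac{a-1}{2a-1}$ |

*Table 1. The three cases. In Case 1 the bounds match on classes whose rate exponent lies in $(1-a,a)$.*

The factor (2) corresponds to $\kappa=1/2$. It can therefore be lowered for independent sequences with short memory. But no estimator can improve on it in Case 1 with $a=2/3$, or in Case 3 with $a=2$.

The main results are the lower bounds in Cases 1 and 3, while Case 2 serves as a benchmark. In Case 1, holding the signal constant for a while would give repeated measurements, which help the statistician. We instead attach hidden signs to rare episodes of each sequence, in such a way that the observations depend only on products of two signs. In Case 3, the loss occurs even when each sequence is i.i.d. and every $X_s$ is independent of every $\varepsilon_t$.

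Several tools are borrowed. The two-point argument for adaptation is that of Lepski (1990) and Brown and Low (1996). Long stays in a rare set are a classical source of extremal mixing sequences, see Doukhan, Massart and Rio (1994). Case 3 uses the idea of Bernstein's example of pairwise independence. The upper bound combines block thresholding with the median-of-means estimator of Lugosi and Mendelson (2019). Medians of means were applied to mixing data by Lerasle and Oliveira (2011).

Section 2 describes the model and the estimator. The results are in Section 3 and the proofs in Section 4.

## 2. Description of the problem

### 2.1. Notation for circular data

Integrals, densities and convolutions $\star$ refer to the uniform probability on $\mathbb R/2\pi\mathbb Z$, so that the uniform density is $1$. We write $u^*(j)=\int e^{ijx}u(x)\,dx$. Then $\|u\|^2=\sum_j|u^*(j)|^2$ and $(u\star v)^*=u^*v^*$.

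The projection of $g$ on the trigonometric polynomials of degree at most $m$ is $g_m$. The Fejér kernel $F_W$ is defined by $F_W^*(j)=(1-|j|/W)_+$. It is a density bounded by $W$.

### 2.2. Model and assumptions

The assumptions on the error density are the following.

**N1.** There are $0<\delta<1$, $B>0$, $\gamma\ge0$ and $A_0\ge1$ such that, with $\sigma(j)=j^\gamma e^{Bj^\delta}$,
$$A_0^{-1}\le\sigma(j)|f^*(j)|\le A_0\qquad(j\ge1).$$

**N2.** $\inf f>0$, and $|f^*(j+1)-f^*(j)|\le A_0\,j^{\delta-1}|f^*(j)|$ for $j\ge1$.

Under N1, $f$ is bounded. Assumption N2 is used only for lower bounds. Both hold for the wrapped symmetric stable laws of index $\delta$.

The sequence $(X_t,\varepsilon_t)_{t\in\mathbb Z}$ is strictly stationary. Its coefficient $\beta_k$ is the total variation distance between the joint law of its parts $t\le0$ and $t\ge k$ and the product of their laws. For fixed $a,M>0$, we assume
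$$\beta_k\le Mk^{-a}\qquad(k\ge1).\tag{4}$$

We fix one of the cases of Table 1. Let $\mathcal C(g)$ be the set of stationary laws that satisfy (4) and the independence assumption of that case, and under which $X_0$ and $\varepsilon_0$ have densities $g$ and $f$. The risk of an estimator is
$$R_n(\hat g,g)=\sup_{P\in\mathcal C(g)}\mathbb E_P\|\hat g-g\|^2 .$$
For $\alpha\ge0$ and $\rho,A>0$, the smoothness classes are
$$\mathcal S(\alpha,\rho,A)=\Big\{g\text{ density}:\ \sum_{j\ne0}|g^*(j)|^2|j|^{2\alpha}e^{2\rho|j|^\delta}\le A\Big\}.$$
We call $r=\rho/(\rho+B)$ the rate exponent of the class.

Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ depend only on $f,a,M$.

### 2.3. The frequency blocks and the estimator

With $\lambda$ given by (3), the variance order and the penalty are
$$V_n(m)=\frac{m^{1-\delta}\sigma^2(m)}n,\qquad \mathrm{pen}(m)=m^\lambda V_n(m)\asymp\frac{\sigma^2(m)}n\big(m^{1-\delta}+m^{\delta+\kappa(1-\delta)}\big).$$

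For $b\ge1$, let $I_b=\{j\ge1:\ b-1<j^\delta\le b\}$ and $\mathrm{pen}_b=\mathrm{pen}(\min I_b)$. The vector
$$Y_t=\big(e^{ijZ_t}/f^*(j)\big)_{j\in I_b}$$
has mean $\theta_b=(g^*(j))_{j\in I_b}$. We regard $\mathbb C^{I_b}$ as a real Euclidean space.

Only the blocks with $\mathrm{pen}_b\le1$ are used. They are those with $b\le b_n$, where $b_n\le C\ln n$. Let $K_b$ be the smallest odd integer above $128(2B+1)b$, and let $q_b=\lfloor n/(2K_b)\rfloor$. We take $n\ge n_0(f,a,M)$, so that $b_n\ge1$ and $q_b\ge1$ for $b\le b_n$.

For $l=1,\dots,K_b$, let $\bar Y_l$ be the average of $Y_t$ over $(2l-2)q_b<t\le(2l-1)q_b$. Let $\hat\theta_b$ be the minimizer of smallest norm, over $\{\theta:\max_j|\theta_j|\le1\}$, of the convex function
$$\Delta_b(\theta)=\sup_{\|v\|=1}\big|\operatorname{med}_l\langle\bar Y_l-\theta,v\rangle\big|.$$
With a constant $C_0=C_0(f,a,M)$ fixed in Section 4.3, put
$$\tilde\theta_b=\hat\theta_b\,\mathbf 1\{\|\hat\theta_b\|^2>C_0\,\mathrm{pen}_b\}\quad(b\le b_n),\qquad\tilde\theta_b=0\quad(b>b_n).$$
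The estimator $\tilde g$ is the real function with integral one whose Fourier coefficients on $I_b$ are $\tilde\theta_b$.

### 2.4. The aim of the study

We want to show that $\mathrm{pen}(m)$ is the right order. The following informal account explains the formula.

The variance at cut-off $m$ comes mostly from the last $W\approx m^{1-\delta}$ frequencies, and is the trace of their covariance matrix. An adaptive estimator must also control deviations of probability $e^{-cm^\delta}$. This costs $m^\delta$ times the largest eigenvalue. In our three cases, dependence leaves the order of the trace unchanged, but can multiply the largest eigenvalue by $W^\kappa$.

This account concerns only empirical Fourier coefficients. The lower bound has to show that no other use of the sample does better.

## 3. The results

The first theorem says that an estimator which is accurate at the uniform density must pay $\mathrm{pen}(m)$ at some trigonometric polynomial of degree at most $m$.

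**Theorem 3.1.** *Assume N1, N2 and one of the cases of Table 1. For every $\tau>0$ there are $c>0$ and $m_0$, depending on $f,a,M,\tau$, with the following property. Let $m\ge m_0$, $n$ and an estimator $\hat g$ satisfy*
$$\mathrm{pen}(m)\le e^{-\tau m^\delta},\qquad R_n(\hat g,1)\le e^{-\tau m^\delta}\,\mathrm{pen}(m).$$
*Then there is a density $g=g_m$ with $\|g-1\|^2\le\mathrm{pen}(m)$ and*
$$R_n(\hat g,g)\ge c\,\mathrm{pen}(m).$$
*In Case 3, this remains true if $\mathcal C$ is restricted to laws under which each sequence is i.i.d. and $X_s$ is independent of $\varepsilon_t$ for all $s,t$.*

**Theorem 3.2.** *Assume N1. Let $g$ be a square integrable density and $n\ge n_0$.*

*1) In Cases 2 and 3,*
$$R_n(\tilde g,g)\le C\|g\|^2\inf_{m\ge1}\big[\|g-g_m\|^2+\mathrm{pen}(m)\big].$$

*2) In Case 1, for every $m\ge1$ with $\mathrm{pen}(m)\le1$ and $\|g-g_m\|^2\le n^{a-1}$,*
$$R_n(\tilde g,g)\le C\big[\|g-g_m\|^2+\mathrm{pen}(m)\big]+C\,\frac{(\ln n)^{1+1/\delta}}{n^a}\sum_{|j|\le m}\Big|\frac{g^*(j)}{f^*(j)}\Big|^2 .$$

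For $\mathcal S=\mathcal S(\alpha,\rho,A)$, define
$$\Phi_n=n^{-r}(\ln n)^{[r(2\gamma+1-\delta)-2\alpha(1-r)]/\delta},\qquad\Psi_n=\Phi_n\,(\ln n)^{r\lambda/\delta}.$$

**Corollary 3.1.** *Assume N1, N2 and one of the cases of Table 1. In Case 1, assume also that $1-a<r<a$. The following hold as $n\to\infty$, with constants that may depend on $\mathcal S$.*

*1) $\inf_{\hat g}\sup_{g\in\mathcal S}R_n(\hat g,g)\asymp\Phi_n$, which is also the minimax rate for i.i.d. data.*

*2) The estimator $\tilde g$, which does not depend on $\mathcal S$, satisfies $\sup_{g\in\mathcal S}R_n(\tilde g,g)=O(\Psi_n)$.*

*3) If $R_n(\hat g_n,1)=O(n^{-r'})$ for some $r'>r$, then*
$$\liminf_n\ \Psi_n^{-1}\sup_{g\in\mathcal S}R_n(\hat g_n,g)>0.$$

The uniform density belongs to every class. Part 3 thus applies to any estimator that attains the rate $\Phi_n$, even up to logarithms, on one class with a larger $\rho$. In this sense the price of adaptation is exactly $(\ln n)^{r\lambda/\delta}$.

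**Corollary 3.2.** *Assume N1, N2 and Case 2 or 3. Suppose that some estimators $\hat g_n$, a constant $K$ and positive numbers $\Pi(m)$ satisfy*
$$R_n(\hat g_n,g)\le K\inf_{m\ge1}\big[\|g-g_m\|^2+\Pi(m)/n\big]$$
*for all large $n$ and all densities with $\|g\|^2\le2$. Then, for all large $m$,*
$$\Pi(m)\ge(c/K)\,m^{2\gamma+1-\delta+\lambda}e^{2Bm^\delta}.$$
*By Theorem 3.2, this order is attained.*

**Remark 3.1.** For $\kappa=1/2$, $\mathrm{pen}(m)$ has the order of the penalty of Comte and Taupin (2003) for every $0<\delta<1$. That penalty is thus the smallest possible in Case 3 with $a=2$. The rate it yields is the optimal adaptive rate in Case 1 with $a=2/3$ and $B/2<\rho<2B$.

These two values of $a$ lie outside their hypothesis $a>4$. Under their hypotheses we are in Case 2, and the exponent in (2) can be lowered to $(2\delta-1)_+$. However, their proof uses only the mixing of $(Z_t)$ and the fact that $Z_t$ has density $g\star f$. Case 3 shows that no argument based on these two facts alone can move the threshold beyond $(a-1)/(2a-1)$.

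**Remark 3.2.** Take wrapped symmetric stable errors of index $1/2$, with $\alpha=0$ and $\rho=B$. The minimax rate is $(\ln n/n)^{1/2}$ in all three cases. Adaptation is free in Case 2. It costs $(\ln n)^{(1-a)/(2a)}$ in Case 1, and $(\ln n)^{1/(2a)}$ in Case 3, however large $a$ is.

**Remark 3.3.** In each construction below, the competing laws give the error sequence the same distribution. The lower bounds therefore hold even if this whole distribution is disclosed to the statistician. The least favourable laws depend on $n$.

**Remark 3.4.** The estimator $\tilde g$ uses $a$ and $M$, and we do not claim that the penalized contrast estimator satisfies Theorem 3.2. We do not treat $\delta\ge1$, $a=1$ or $a\le1/2$.

## 4. Proofs

### 4.1. Proof of Theorem 3.1: reduction to two laws

In Sections 4.1 and 4.2, $m$ is large in terms of $f,a,M,\tau$. We write
$$W=\lceil m^{1-\delta}\rceil,\qquad D=m-W,\qquad\Lambda=m^\delta,\qquad\sigma=\sigma(m).$$
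Then $D>10W$. By N1, $|f^*(j)|\asymp1/\sigma$ for $|j-m|\le4W$. Any fixed power of $W$ is negligible compared with $\sigma$ and with $e^{\tau\Lambda}$.

We start with the standard bound by the variance.

**Lemma 4.1.** *If $V_n(m)\le e^{-\tau\Lambda}$, then every estimator has risk at least $cV_n(m)$, for independent i.i.d. sequences, at some density $g=g_m$ with $\|g-1\|^2\le V_n(m)$.*

*Proof.* For $0<c'\le1$ and signs $s_j$, consider
$$1+c'\sigma n^{-1/2}\sum_{D<j\le m}s_j\cos(jx).$$
These functions are at least $1/2$, since $W^2\sigma^2/n\le2WV_n(m)$ is small. Their squared distance to $1$ is at most $V_n(m)$. Changing one sign gives a Kullback divergence between the sample laws of at most $4c'^2\sigma^2|f^*(j)|^2$, which is at most $1$ for a small constant $c'$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives the lower bound $cW\sigma^2/n$. ∎

This proves the theorem when $\lambda=0$. For $\lambda>0$ we need the following result.

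**Proposition 4.1.** *Let $d>0$, $d^2\le e^{-\tau\Lambda}$ and $n\ge\sigma^2$. There are a density $g=g_m$ with $\|g-1\|=d$, and laws $P_0\in\mathcal C(1)$ and $P_1\in\mathcal C(g)$, such that the Kullback divergence $\mathcal K$ of the law of $(Z_1,\dots,Z_n)$ under $P_1$ from its law under $P_0$ satisfies*
$$\mathcal K\le C\,\frac{nd^2}{\sigma^2W^\kappa}.$$
*In Case 3, both laws have the additional properties stated in Theorem 3.1.*

Suppose $\lambda>0$, so that $\mathrm{pen}(m)\asymp\Lambda W^\kappa\sigma^2/n$. Since $\mathrm{pen}(m)\le1$, we have $n\ge\sigma^2$. Apply the proposition with $d^2=c_1\mathrm{pen}(m)$, where the constant $c_1\le1$ is small enough that $\mathcal K\le\tau\Lambda/4$.

Let $E=\{\|\hat g-1\|\ge d/2\}$. Markov's inequality gives $P_0(E)\le4e^{-\tau\Lambda}/c_1$. Data processing gives $\mathcal K\ge P_1(E)\ln(1/P_0(E))-\ln2$. Hence, for large $m$,
$$P_1(E)\le\frac{\tau\Lambda/4+\ln2}{\tau\Lambda-\ln(4/c_1)}\le\frac12 .$$
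Outside $E$ we have $\|\hat g-g\|\ge d/2$, so $R_n(\hat g,g)\ge d^2/8$. ∎

### 4.2. Proof of Proposition 4.1: the least favourable sequences

In Case 2, take independent i.i.d. sequences and $g=1+\sqrt2\,d\cos(mx)$. The $\chi^2$ bound gives $\mathcal K\le nd^2|f^*(m)|^2$, as required. The other two cases use a hidden process.

**The hidden process.** Put
$$L=\lceil W^{1/a}\rceil,\qquad\varpi=\frac{c_2}{LW},\qquad c_2=\min\Big(\frac{M6^{-a}}{12},\frac{\inf f}8\Big).$$
Note that $L\le\sigma^2\le n$.

Each integer is independently declared a *seed* with probability $\varpi$, and carries an independent sign of mean $\mu\in[0,1]$. If $t$ is a seed and none of the $2L-1$ preceding integers is one, then $\{t,\dots,t+L-1\}$ is an *episode*, with the sign of $t$. Two episodes are separated by at least $L$ integers.

Let $S_t$ be the sign of the episode containing $t$, and $S_t=0$ if there is none. The process $S$ is stationary, and
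$$p:=\mathbb P(S_t\ne0)=L\varpi(1-\varpi)^{2L-1}\in\Big[\frac{c_2}{2W},\frac{c_2}W\Big],\qquad\mathbb ES_t=p\mu .$$
Let $S'$ be an independent process of the same kind, with signs of mean $\mu'$.

**Lemma 4.2.** *Suppose that, given $(S,S')$, the pairs $(X_t,\varepsilon_t)$ are independent, with laws that depend only on $(S_t,S'_t)$. Then they form a stationary sequence satisfying (4).*

*Proof.* Write $(X_t,\varepsilon_t)$ as a fixed function of $(S_t,S'_t)$ and of the $t$-th term of an auxiliary i.i.d. sequence. The pair $(S_t,S_t')$ depends only on the seeds and signs in $(t-3L,t]$. Hence $\beta_k=0$ for $k\ge3L$.

Now replace all seeds and signs at times $t\le0$ by independent copies. This gives a copy of $(X_t,\varepsilon_t)_{t\ge1}$ that is independent of $(X_t,\varepsilon_t)_{t\le0}$. It equals the original unless one of the four seed sequences has a seed in $(-3L,0]$. Since $L\le2W^{1/a}$, we get for $1\le k<3L$
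$$\beta_k\le12L\varpi=12c_2/W\le M(3L)^{-a}\le Mk^{-a}.\qquad∎$$

Let $u(x)=F_W(x)\cos(Dx)$. Then $|u|\le F_W$ and $\|u\|^2\asymp W$. Also, $u^*(j)=0$ unless $\big||j|-D\big|<W$, so $u$ has degree less than $m$. Define three densities by
$$g^{(0)}=\frac{1-pF_W}{1-p},\qquad g^{(\pm1)}=F_W\pm u .$$
A variable with conditional density $g^{(S_t)}$ has density $1+p\mu u$.

**Case 1.** We first isolate the part of $f$ that interacts with $u$, and bound it by a density of low degree.

**Lemma 4.3.** *There are a real trigonometric polynomial $f^\circ$, a density $\omega\le4W$ of degree less than $4W$, and a number $0<\eta\le C/\sigma$, such that $|f^\circ|\le\eta\,\omega$ and*
$$(f^\circ)^*(j)=f^*(j)\ \text{ if }\big||j|-D\big|\le W,\qquad(f^\circ)^*(j)=0\ \text{ if }\big||j|-D\big|\ge2W.$$

*Proof.* Let $\chi(l)=\min\{1,(2-|l|/W)_+\}$, and put
$$Q(x)=\sum_l\chi(l)f^*(D+l)e^{-ilx},\qquad f^\circ(x)=2\operatorname{Re}\big(e^{-iDx}Q(x)\big).$$
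Then $f^\circ$ has the required coefficients.

The polynomial $Q$ has fewer than $4W$ nonzero coefficients. They are bounded by $C/\sigma$ and, by N2, their successive differences are bounded by $C/(\sigma W)$. Put $H(x)=1+W^2|1-e^{ix}|^2$. Parseval's identity gives $\int H|Q|^2\le CW/\sigma^2$, while $\int H^{-1}\le C/W$. By the Cauchy–Schwarz inequality, $\|Q\|_1\le C/\sigma$.

The coefficients of $2F_{4W}-F_{2W}$ equal $1$ on $[-2W,2W]$, so $Q=Q\star(2F_{4W}-F_{2W})$. It now suffices to take
$$\eta=6\|Q\|_1,\qquad\omega=\frac{|Q|}{\|Q\|_1}\star\frac{2F_{4W}+F_{2W}}3 .\qquad∎$$

Choose $\mu'=\eta/p$. Then $\mu'\le CW/\sigma\le1$. Define
$$f^{(0)}=\frac{f-f^\circ-p\,\omega}{1-p},\qquad f^{(\pm1)}=\omega\pm\frac{f^\circ}\eta .$$
These are densities, because $\int f^\circ=0$ and $|f^\circ|+p\omega\le8Wp\le\inf f$.

Given $(S,S')$, draw all the variables independently, $X_t$ from $g^{(S_t)}$ and $\varepsilon_t$ from $f^{(S'_t)}$. The two sequences are independent, and Lemma 4.2 applies. The density of $\varepsilon_t$ is
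$$(1-p)f^{(0)}+p\,\omega+p\mu'f^\circ/\eta=f,$$
and that of $X_t$ is $g=1+p\mu u$.

Let $P_0$ correspond to $\mu=0$, and $P_1$ to $\mu=d/(p\|u\|)$. The latter value satisfies $\mu^2\asymp Wd^2$, so it is at most $1$, and it gives $\|g-1\|=d$.

Comparing the supports of the Fourier coefficients, we find
$$u\star f^{(0)}=u\star\omega=0,\qquad g^{(0)}\star f^\circ=F_W\star f^\circ=0 .$$
Given $(S_t,S_t')=(s,s')$, the density of $Z_t$ is therefore
$$g^{(s)}\star f^{(s')}=h_{|s|,|s'|}+ss'\,\frac{u\star f^\circ}\eta,\tag{5}$$
where $h_{|s|,|s'|}$ depends on $(s,s')$ only through $(|s|,|s'|)$.

Call a signal episode and an error episode a *couple* if they share a point of $\{1,\dots,n\}$. Episodes have length $L$, and those of one process are separated by at least $L$ integers. So each episode belongs to at most one couple. Given the seeds, the products of the two signs in the different couples are thus independent. Their mean is $\mu\mu'$ under $P_1$ and $0$ under $P_0$.

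By (5), the sample is generated from the seeds and these products by a kernel that does not depend on $\mu$. The seeds have the same law under $P_0$ and $P_1$. Each product contributes at most $(\mu\mu')^2$ to the divergence, and the expected number of couples is at most $2L(n+L)\varpi^2$. By data processing,
$$\mathcal K\le4nL\varpi^2\mu^2\mu'^2\le C\,\frac n{LW^2}\cdot Wd^2\cdot\frac{W^2}{\sigma^2}\le C\,\frac{nd^2}{\sigma^2W^{1/a-1}} .$$

**Case 3.** Let $c_3=(\inf f)/4$, and let $\psi$ be the real trigonometric polynomial with $\psi\star f=u$. Then $\|\psi\|^2\asymp\sigma^2W$. Put $g=1+c_3p\mu\psi$.

Take $\mu=0$ for $P_0$. For $P_1$, choose $\mu$ so that $\|g-1\|=d$. Then $\mu^2\asymp Wd^2/\sigma^2$, so $\mu\le1$. Moreover $\|g-1\|_\infty\le2\sqrt W d\le1/2$.

Given $S$, generate the pairs independently as follows.

* With probability $c_3$, draw $\zeta_t$ from $g^{(S_t)}$ and an independent uniform variable $U_t$. Set $(X_t,\varepsilon_t)=(U_t,\zeta_t-U_t)$.
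* Otherwise, draw $(X_t,\varepsilon_t)$ from
$$\frac{g(x)f(e)-c_3\{1+p\mu u(x+e)\}}{1-c_3}.$$

The last function is a density, since $g(x)f(e)\ge2c_3$ and $|p\mu u|\le1$. In the first alternative, the unconditional density of the pair is $1+p\mu u(x+e)$. Hence $(X_t,\varepsilon_t)$ has density $g(x)f(e)$, and Lemma 4.2 shows that the law belongs to $\mathcal C(g)$.

In the first alternative both coordinates are uniform, whatever the value of $S_t$. The conditional marginals given $S$ therefore do not depend on $S$, and equal $g$ and $f$. It follows that each sequence is i.i.d., and that $X_s$ is independent of $\varepsilon_t$ for $s\ne t$ as well.

In the first alternative $Z_t=\zeta_t$. In the second, $Z_t$ has density
$$\frac{g\star f-c_3(1+p\mu u)}{1-c_3}=1.$$
So the sample is generated from $(S_1,\dots,S_n)$ by a kernel that does not depend on $\mu$. The expected number of episodes meeting $\{1,\dots,n\}$ is at most $(n+L)\varpi$. Conditioning on the seeds as before,
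$$\mathcal K\le2n\varpi\mu^2\le C\,\frac{nd^2}{\sigma^2L}\le C\,\frac{nd^2}{\sigma^2W^{1/a}} .\qquad∎$$

### 4.3. Proof of Theorem 3.2: the upper bound

We first bound the trace and the largest eigenvalue of the covariance of an empirical mean.

**Lemma 4.4.** *Let $J$ be a set of $w$ positive integers, $s=\max_J|f^*(j)|^{-1}$ and $\theta=(g^*(j))_{j\in J}$. Let $\xi$ be the centred average of $(e^{ijZ_t}/f^*(j))_{j\in J}$ over $q$ consecutive times. Then*
$$\sup_{\|v\|=1}\mathbb E\langle\xi,v\rangle^2\le C\Big(\frac{s^2w^\kappa}q+U\Big),\qquad\mathbb E\|\xi\|^2\le C\Big(\frac{s^2w}q+U\Big),$$
*where $U=(w+s^2\|\theta\|^2)\,q^{-\min(a,1)}$ in Cases 1 and 2, and $U=0$ in Case 3.*

*Proof.* For $\|v\|=1$, let $y(z)=\operatorname{Re}\sum_J\bar v_je^{ijz}/f^*(j)$. Then $\|y\|\le s$ and $\|y\|_\infty\le s\sqrt w$. Put $\Gamma_k=\operatorname{Cov}(y(Z_0),y(Z_k))$, so that
$$\mathbb E\langle\xi,v\rangle^2\le\frac2q\sum_{k=0}^{q-1}|\Gamma_k|.$$
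Since $g\star f\le\|f\|_\infty$, we always have $|\Gamma_k|\le Cs^2$.

In Case 3, we add the bound $|\Gamma_k|\le2\beta_ks^2w$ and use $\sum_{k\ge1}\min(1,wk^{-a})\le Cw^{1/a}$.

In Cases 1 and 2, let $k\ge1$. Write the laws of $(X_0,X_k)$ and $(\varepsilon_0,\varepsilon_k)$ as $g\otimes g+\nu$ and $f\otimes f+\nu'$. The measures $|\nu|$ and $|\nu'|$ have mass at most $2\beta_k$. Put $y_f(x)=\mathbb Ey(x+\varepsilon_0)$ and $y_g(e)=\mathbb Ey(X_0+e)$. Independence of the two sequences gives
$$\Gamma_k=\iint y(x+e)y(x'+e')\,d\nu(x,x')\,d\nu'(e,e')+\int y_f\otimes y_f\,d\nu+\int y_g\otimes y_g\,d\nu'.$$
We have $\|y_f\|_\infty\le\sqrt w$ and $\|y_g\|_\infty\le s\|\theta\|$. The last two terms therefore contribute at most $CU$.

The first term is at most $4\beta_k^2s^2w$ in absolute value. Also, $|\nu'|$ is dominated by the sum of two probability measures whose marginals are $f$. By the Cauchy–Schwarz inequality, the integral in $(e,e')$ is at most $2\|f\|_\infty s^2$ in absolute value, for every $(x,x')$. The first term is thus bounded by
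$$Cs^2k^{-a}\min(1,wk^{-a}).$$
Its sum over $k$ is at most $Cs^2w^{1/a-1}$ if $1/2<a<1$, and at most $Cs^2$ if $a>1$.

This proves the first inequality. For the second, apply the first to the real and imaginary parts of each single frequency, and sum. ∎

The next lemma adapts the argument of Lugosi and Mendelson (2019).

**Lemma 4.5.** *Let $K\ge17$ be odd. Let $\xi_1,\dots,\xi_K$ be centred, identically distributed Euclidean vectors, with $\mathbb E\|\xi_l\|^2\le T$ and $\mathbb E\langle\xi_l,v\rangle^2\le V$ for all unit $v$. Suppose that the $\beta$-coefficient between $\xi_l$ and $(\xi_1,\dots,\xi_{l-1})$ is at most $\beta$ for each $l$. Put*
$$\Delta=\sup_{\|v\|=1}|\operatorname{med}_l\langle\xi_l,v\rangle|,\qquad z=32\big(\sqrt V+\sqrt{T/K}\big).$$
*On an extension of the probability space there is an event $\Omega$ such that*
$$\mathbb P(\Omega^c)\le4\beta,\qquad\mathbb E\big[\Delta^2\mathbf 1\{\Delta>2z\}\mathbf 1_\Omega\big]\le4Te^{-K/128}.$$

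*Proof.* Berbee's (1979) coupling lemma, applied successively, gives independent vectors $\xi_l'$ with the same law as $\xi_l$ and $\mathbb P(\xi'_l\ne\xi_l)\le\beta$. Let $\Omega$ be the event that fewer than $K/4$ of them differ from the originals. Markov's inequality gives $\mathbb P(\Omega^c)\le4\beta$.

Let $\phi(x)=\min\{1,(x/z-1)_+\}$ and
$$G=\sup_{\|v\|=1}\frac1K\sum_l\phi(\langle\xi'_l,v\rangle).$$
Chebyshev's inequality, symmetrization and contraction give
$$\mathbb EG\le V/z^2+(2/z)\sqrt{T/K}\le1/8.$$
The bounded differences inequality then gives $\mathbb P(G>3/16)\le e^{-K/128}$. See Boucheron, Lugosi and Massart (2013) for these tools.

On $\Omega$, for each $v$, more than $K/4$ of the numbers $\langle\xi'_l,v\rangle$ are at least $\operatorname{med}_l\langle\xi_l,v\rangle$. The median changes sign with $v$. Hence, on $\Omega$, we have $\Delta^2\le(4/K)\sum_l\|\xi_l'\|^2$, and $\Delta>2z$ implies $G>1/4$.

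Let $G_l$ be defined as $G$ with the $l$-th term removed. It is independent of $\xi'_l$, and $G-1/K\le G_l\le G$. Therefore
$$\mathbb E\big[\|\xi'_l\|^2\mathbf 1\{G>1/4\}\big]\le T\,\mathbb P(G_l>3/16)\le Te^{-K/128}.$$
Summing over $l$ proves the lemma. ∎

We now prove the theorem. Fix $P\in\mathcal C(g)$ and $m$ with $\mathrm{pen}(m)\le1$. In Case 1, assume also that $\|g-g_m\|^2\le n^{a-1}$.

Let $w_b=|I_b|$ and $s_b=\max_{I_b}|f^*(j)|^{-1}$. For $j\in I_b$ we have $b\asymp j^\delta$, $w_b\asymp j^{1-\delta}$ and $s_b\asymp\sigma(j)$. Consequently
$$\mathrm{pen}_b\asymp s_b^2(w_b+b\,w_b^\kappa)/n,\qquad\sum_{b'\le b}\mathrm{pen}_{b'}\le C\,\mathrm{pen}_b .\tag{6}$$

For $b\le b_n$, apply Lemma 4.5 to $\xi_l=\bar Y_l-\theta_b$, with $\beta=\beta_{q_b}$ and with $V$ and $T$ given by Lemma 4.4. Since $K_b\asymp b$ and $q_b\asymp n/b$, we obtain
$$4z^2\le C_1(\mathrm{pen}_b+e_b),\qquad T\le Cb\,(\mathrm{pen}_b+e_b),\tag{7}$$
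where $C_1=C_1(f,a,M)$ and
$$e_b=\begin{cases}b\,n^{-a}\Big(w_b+s_b^2\sum_{j\in I_b,\,j\le m}|g^*(j)|^2\Big)&\text{in Case 1},\\[2pt] \mathrm{pen}_b\,\|\theta_b\|^2&\text{in Case 2},\\[2pt]0&\text{in Case 3}.\end{cases}$$
Indeed, in Case 1 the frequencies above $m$ contribute at most $Cs_b^2n^{a-1}(b/n)^a\le C\,\mathrm{pen}_b$ to $U$. In Case 2 we have used $b\le Cs_b^2$. We fix $C_0=32C_1$.

Write $\Delta=\Delta_b(\theta_b)$ and $x=(C_0\,\mathrm{pen}_b)^{1/2}$. Medians commute with translations, so
$$\|\hat\theta_b-\theta_b\|\le\Delta_b(\hat\theta_b)+\Delta_b(\theta_b)\le2\Delta.$$
If $\|\hat\theta_b-\theta_b\|\le x/2$, the error after thresholding is at most $\min(\|\theta_b\|,3x/2)$. Otherwise it is at most $3\|\hat\theta_b-\theta_b\|$. Thus
$$\|\tilde\theta_b-\theta_b\|^2\le3\min(\|\theta_b\|^2,x^2)+36\,\Delta^2\mathbf 1\{\Delta>x/4\}.$$

If $x/4<\Delta\le2z$, then $C_1\mathrm{pen}_b<\Delta^2/2$, and (7) gives $\Delta^2\le2C_1e_b$. The event $\{\Delta>2z\}\cap\Omega$ is controlled by Lemma 4.5. On $\Omega^c$ we use $\|\tilde\theta_b-\theta_b\|^2\le4w_b$. Altogether,
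$$\mathbb E\|\tilde\theta_b-\theta_b\|^2\le C\Big[\min(\|\theta_b\|^2,\mathrm{pen}_b)+e_b+b\,\mathrm{pen}_b\,e^{-(2B+1)b}+w_b(b/n)^a\Big].$$

The third terms sum to at most $C/n\le C\,\mathrm{pen}(m)$. The block containing $m$ has index at most $b_n$, and $\|\tilde g-g\|^2=2\sum_b\|\tilde\theta_b-\theta_b\|^2$. By (6),
$$\mathbb E\|\tilde g-g\|^2\le C\Big[\|g-g_m\|^2+\mathrm{pen}(m)+\sum_{b\le b_n}e_b+\frac{(\ln n)^{a+1/\delta}}{n^a}\Big].\tag{8}$$

In Case 1,
$$\sum_{b\le b_n}e_b\le\frac{C\ln n}{n^a}\Big((\ln n)^{1/\delta}+\sum_{j=1}^m\Big|\frac{g^*(j)}{f^*(j)}\Big|^2\Big).$$
This proves part 2, since the term $j=0$ of the sum in the statement equals $1$.

In Cases 2 and 3, the last term of (8) is at most $C/n$. Since $\mathrm{pen}_b\le1$ for $b\le b_n$,
$$\sum_{b\le b_n}e_b\le\mathrm{pen}(m)\|g\|^2+\|g-g_m\|^2 .$$
As $\|g\|\ge1$, this gives the bound of part 1 for every $m$ with $\mathrm{pen}(m)\le1$. Taking $m=1$ in (8) also shows that the risk is at most $C\|g\|^2$, which covers the other values of $m$. ∎

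### 4.4. Proofs of the corollaries

*Proof of Corollary 3.1.* Here the constants may depend on $\mathcal S$. Let $m$ be the largest integer such that
$$\mathrm{pen}(m)\le A\,m^{-2\alpha}e^{-2\rho m^\delta}.\tag{9}$$
Since $\delta<1$, each side changes by a bounded factor from $m$ to $m+1$, so the two sides have the same order. This gives
$$m^{2\alpha+2\gamma+1-\delta+\lambda}e^{2(B+\rho)m^\delta}\asymp n,\qquad m^\delta\sim\frac{\ln n}{2(B+\rho)},\qquad\mathrm{pen}(m)\asymp\Psi_n .$$

For $g\in\mathcal S$ we have $\|g-g_m\|^2\le C\Psi_n$. Theorem 3.2 then gives part 2 in Cases 2 and 3.

In Case 1, $C\Psi_n\le n^{a-1}$ for large $n$, because $r>1-a$. Moreover, uniformly over $\mathcal S$,
$$\sum_{|j|\le m}\Big|\frac{g^*(j)}{f^*(j)}\Big|^2\le1+C\max_{1\le j\le m}j^{2\gamma}e^{2(B-\rho)j^\delta}\le n^{(1-2r)_++o(1)}.\tag{10}$$
The condition $1-a<r<a$ means that $a-(1-2r)_+>r$. The remainder in Theorem 3.2 is therefore $o(\Psi_n)$, and part 2 follows.

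By (9), every density $g=g_m$ with $\|g-1\|^2\le\mathrm{pen}(m)$ belongs to $\mathcal S$. The hypotheses of Theorem 3.1 hold for large $n$ with $\tau=(B+\rho)\min(r,r'-r)$. This proves part 3.

For part 1, define $m$ by (9) with $V_n$ in place of $\mathrm{pen}$. Then $V_n(m)\asymp\Phi_n$, and (10) still holds. Lemma 4.1 gives the lower bound, already for i.i.d. data.

For the upper bound, use the projection estimator with coefficients $n^{-1}\sum_te^{ijZ_t}/f^*(j)$, $|j|\le m$. By Lemma 4.4, applied to each frequency with $q=n$, its risk is at most
$$\|g-g_m\|^2+CV_n(m)+Cn^{-\min(a,1)}\Big(m+\sum_{|j|\le m}\Big|\frac{g^*(j)}{f^*(j)}\Big|^2\Big).$$
By (10), this is $O(\Phi_n)$. ∎

*Proof of Corollary 3.2.* Take $\tau=B$. Fix $m\ge m_0$ large enough that $K\Pi(1)\le e^{Bm^\delta}$. For all sufficiently large $n$, we have $\mathrm{pen}(m)\le e^{-Bm^\delta}$ and
$$R_n(\hat g_n,1)\le K\Pi(1)/n\le e^{-Bm^\delta}\mathrm{pen}(m).$$
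Theorem 3.1 gives a density $g=g_m$ with $\|g\|^2\le2$ and
$$c\,\mathrm{pen}(m)\le R_n(\hat g_n,g)\le K\Pi(m)/n .\qquad∎$$
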